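# A FACTORIZATION METHOD FOR OPTIMAL CONSUMPTION AND INVESTMENT UNDER SHORT-SELLING PROHIBITION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the existence and duality theorem of Xu and Shreve for an agent who may not sell stocks short. As in their work, the market is Brownian, with bounded coefficients and uniformly nondegenerate volatility, and the utilities vanish at zero, satisfy the Inada conditions and grow no faster than a power less than one. Every positive integrable process is written explicitly as the product of a financeable plan and a dual state-price density. One use of this factorization, together with the inequality $s+1/s\ge2$, produces the optimal portfolio and the optimal dual process at once. The dual process has finite second moment when the utility of terminal wealth has relative risk aversion at most one.

*AMS 2020 subject classifications.* Primary 93E20; secondary 60G44, 91G10, 49N15.

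*Key words and phrases.* Short-selling constraint, utility maximization, duality, factorization, logarithmic utility.

## 1. Introduction

An agent with initial wealth $x>0$ consumes and trades in a bond and $d$ stocks during $[0,T]$, never holding a negative amount of any stock. The objective is expected utility from consumption and terminal wealth. Xu and Shreve (1992), cited below as XS, attach to this problem a dual minimization problem with a parameter $y>0$. Their principal result (XS, Theorem 5.5 and Corollary 5.6) concerns the model recalled in Section 2 and has two parts:

1. for every $y>0$, the dual problem has a solution with finite second moment;
2. for every $x>0$, the agent has an optimal policy, given by explicit formulas in terms of the dual solution for a suitable $y$.

They assume that both utilities have relative risk aversion at most one, and that the dual objective stays finite when the optimal dual density is slightly scaled down. We prove both parts. Of these extra assumptions we use only the bound on the risk aversion of the terminal utility, and we use it only for the second moment.

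The difficulty is to show that a candidate for optimal consumption can be financed without short sales. XS first solve the dual problem. They then perturb its solution and compute the derivative of the objective by means of stopping times and a change of measure. Karatzas, Lehoczky, Shreve and Xu (1991) use this method for incomplete markets, and Cvitanić and Karatzas (1992) extend it to convex constraints; see also Karatzas and Shreve (1998), Chapter 6.

Later work places the difficulty in a general theorem. Cuoco (1997) maximizes utility subject to a family of static budget constraints, and finances the maximizer by showing that *every* plan obeying those constraints can be hedged. Hedging theorems of this kind rest on dynamic programming and the decomposition of supermartingales; see Cvitanić and Karatzas (1993) and Föllmer and Kramkov (1997). They also underlie the theory of Kramkov and Schachermayer (1999, 2003). There the dual solution is found among supermartingales, and a further argument shows it to be a local martingale in continuous models [Karatzas and Žitković (2003), Larsen and Žitković (2007)]. For constrained semimartingale models, Larsen and Žitković (2013) use a closedness theorem for stochastic integrals, a minimax theorem and finitely additive dual variables.

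We begin, as Cuoco does, with a maximizer $\hat c$ of the static problem, but we need no hedging theorem. We write $\hat c\,U'(\hat c)$ as $y\,cH$, where $y$ is a constant, $c$ is financed without short sales and $H$ is a dual state-price density. This takes one martingale representation and the minimization of a quadratic function on $\mathbb R^d_+$. Under the probability measure with density proportional to $\hat c\,U'(\hat c)$, the optimality of $\hat c$ says that $c/\hat c$ has mean at most one. The budget constraint says the same of $\hat c/c$. Hence $c=\hat c$ and $U'(\hat c)=yH$, which solves both problems. Dual controls are never perturbed, the dual problem needs no existence argument of its own, and no limit of portfolios is taken. Beyond elementary stochastic calculus, we use only Brownian martingale representation, the reflexivity of $L^q$ and Mazur's lemma.

The ingredients have precedents. The factorization amounts to solving a problem with logarithmic utility and random weights. The pointwise minimization for logarithmic utility under constraints is in Cvitanić and Karatzas (1992), and general random weights are treated by Kardaras (2010), Section 2. The abstract counterpart is the factorization of $L^1$ due to Lozanovskiĭ (1969). Comparing a ratio with its reciprocal is the usual proof that a numéraire portfolio is unique [Kardaras (2010), Section 1.2], and the weight $\hat c\,U'(\hat c)$ appears in the sensitivity analysis of Kramkov and Sîrbu (2006). Our Hölder estimate and our two applications of Itô's rule are also in XS, and are written out again here. The step we have not found in earlier work is the use of the logarithmic solution to finance the optimum for a general utility. That the hypotheses of XS can be weakened is to be expected from the later theory; the contribution of this paper is the proof.

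Sections 2 and 3 set up the problems and solve the static one. Section 4 contains the factorization and the main argument. Section 5 deduces the theorem in the form given by XS.

## 2. The primal problem

This section recalls the model. Its assumptions are in force throughout the paper.

### 2.1. The market

Let $w$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F(t)\}$. All processes are taken to be progressively measurable. This loses nothing, since a measurable adapted process agrees $dt\times dP$-a.e. with such a process. Inequalities between vectors are componentwise.

The interest rate $r$, the vector $b$ of mean rates of return and the $d\times d$ volatility matrix $\sigma$ are bounded processes, and $\sigma\sigma^\top$ is uniformly positive definite. Thus $\sigma^{-1}$ and
$$\theta\triangleq\sigma^{-1}(b-r\mathbf 1)$$
are bounded. The discount factor $\beta(t)\triangleq\exp(-\int_0^t r\,ds)$ is bounded away from zero, and is bounded above by a constant $\bar\beta$.

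**DEFINITION 2.1.** Let $C\ge0$ be a real process and $\pi\ge0$ an $\mathbb R^d$-valued process, with $\int_0^T(C+\|\pi\|^2)\,dt<\infty$ a.s. The pair $(C,\pi)$ is *admissible* for $x>0$, written $(C,\pi)\in A(x)$, if the solution of
$$dX=(rX-C)\,dt+\pi^\top\sigma\,(\theta\,dt+dw),\qquad X(0)=x,\tag{2.1}$$
is nonnegative on $[0,T]$.

Here $C$ is the consumption rate, $\pi$ lists the amounts held in the stocks, and $X$ is the wealth.

### 2.2. Plans and their utility

To treat consumption and terminal wealth together, define a finite measure $\mu$ on the progressive $\sigma$-field of $[0,T]\times\Omega$ by
$$\int f\,d\mu\triangleq E\left[\int_0^Tf(t)\,dt+f(T)\right].$$
A *plan* is a nonnegative real process. The *plan of* an admissible pair is the process $c$ with $c(t)=C(t)$ for $t<T$ and $c(T)=X(T)$. Relations between plans hold $\mu$-a.e. Relations between controls, including uniqueness statements, hold $dt\times dP$-a.e.

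We are given Borel utilities $U_1(t,z)$ for consumption and $U_2(z)$ for terminal wealth. Put $U(t,\cdot)=U_1(t,\cdot)$ for $t<T$ and $U(T,\cdot)=U_2$. From now on the time argument is suppressed. For each $t$, the function $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, is continuously differentiable on $(0,\infty)$, and satisfies
$$U(0)=0,\qquad U'(0+)=\infty,\qquad U'(\infty)=0,\qquad U(z)\le\kappa(1+z^\rho).\tag{2.2}$$
The constants $\kappa>0$ and $\rho\in(0,1)$ do not depend on $t$. These are the standing assumptions of XS, except that we need no second derivative. Concavity gives
$$0<zU'(z)\le U(z),\qquad z>0.\tag{2.3}$$

The *primal problem* is to attain the supremum
$$V(x)\triangleq\sup\left\{\int U(c)\,d\mu:\ c\text{ is the plan of a pair in }A(x)\right\}.$$

## 3. The dual problem and the static problem

Each dual control imposes a budget constraint on the agent. In this section we derive these constraints and maximize utility subject to them alone.

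### 3.1. Dual controls

**DEFINITION 3.1.** Let $\mathcal N$ be the set of $\mathbb R^d$-valued processes $\nu\ge0$ with $\int_0^T\|\nu\|^2dt<\infty$ a.s. Let $\tilde A$ be the subset on which $E\int_0^T\|\nu\|^2dt<\infty$.

For $\nu\in\mathcal N$, set $\theta_\nu\triangleq\theta+\sigma^{-1}\nu$ and
$$Z_\nu(t)\triangleq\exp\left\{-\int_0^t\theta_\nu^\top dw-\frac12\int_0^t\|\theta_\nu\|^2ds\right\},\qquad H_\nu\triangleq\beta Z_\nu .$$
The positive local martingale $Z_\nu$ is a supermartingale, and $\theta_0=\theta$ is bounded. Therefore
$$EH_\nu(t)\le\bar\beta,\qquad\qquad\int H_0^{-k}\,d\mu<\infty\quad\text{for all }k>0.\tag{3.1}$$

Let $I$, $I_1$ and $I_2$ be the inverses of $U'$, $U_1'$ and $U_2'$. For $\zeta>0$, put
$$\tilde U(\zeta)\triangleq\sup_{z\ge0}\{U(z)-z\zeta\}.$$
This function is nonnegative, decreasing and convex, with $\tilde U'=-I$. Moreover,
$$U(z)\le\tilde U(\zeta)+z\zeta,\quad\text{with equality if and only if }z=I(\zeta).\tag{3.2}$$
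For $y>0$, define
$$\tilde J(y,\nu)\triangleq\int\tilde U(yH_\nu)\,d\mu,\qquad\tilde V(y)\triangleq\inf_{\nu\in\tilde A}\tilde J(y,\nu).$$
The *dual problem* of XS, who write $\tilde\pi$ for $\nu$, is to attain this infimum. We work in $\mathcal N$ and return to $\tilde A$ in Section 5.

### 3.2. Budget constraints

For $x>0$, consider the convex set
$$\mathcal K(x)\triangleq\left\{\text{plans }c:\ \int cH_\nu\,d\mu\le x\text{ for every }\nu\in\mathcal N\right\}.$$
By (3.1), it contains a positive constant.

**LEMMA 3.2.** *If $(C,\pi)\in A(x)$ and $\nu\in\mathcal N$, then $H_\nu X+\int_0^\cdot H_\nu C\,dt$ is a supermartingale. In particular, the plan of $(C,\pi)$ belongs to $\mathcal K(x)$.*

PROOF. Itô's rule gives
$$H_\nu X+\int_0^\cdot H_\nu C\,dt+\int_0^\cdot H_\nu\pi^\top\nu\,dt=x+\int_0^\cdot H_\nu(\sigma^\top\pi-X\theta_\nu)^\top dw.$$
The three terms on the left are nonnegative, so the local martingale on the right is a supermartingale. It remains one after the nondecreasing third term is subtracted. $\square$

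### 3.3. The static optimum

**LEMMA 3.3.** *For every $x>0$, the functional $\int U(c)\,d\mu$ is bounded on $\mathcal K(x)$ and has a maximizer $\hat c$ there. This maximizer is strictly positive, and every strictly positive $c\in\mathcal K(x)$ satisfies*
$$\int c\,U'(\hat c)\,d\mu\le\int\hat c\,U'(\hat c)\,d\mu<\infty.\tag{3.3}$$

PROOF. Fix $q\in(1,1/\rho)$ and put $s=q\rho<1$. For $c\in\mathcal K(x)$, Hölder's inequality gives
$$\int c^s\,d\mu=\int(cH_0)^sH_0^{-s}\,d\mu\le x^s\left(\int H_0^{-s/(1-s)}\,d\mu\right)^{1-s}.$$
By (2.2) and (3.1), there is a constant $M$, independent of $x$ and $c$, such that
$$\|U(c)\|_{L^q(\mu)}\le M(1+x^\rho).\tag{3.4}$$

Since $L^q(\mu)$ is reflexive, there is a maximizing sequence $c_n$ for which $U(c_n)$ has a weak limit $h$, and $\int h\,d\mu$ is the supremum. By Mazur's lemma, some convex combinations $h_n$ of the $U(c_k)$ converge to $h$ in norm. Passing to a subsequence, we may assume that they converge a.e. Let $\bar c_n$ be the same convex combinations of the $c_k$, and put $\hat c=\liminf_n\bar c_n$. Fatou's lemma shows that $\hat c$ is finite a.e. and lies in $\mathcal K(x)$. As $U$ is continuous, increasing and concave,
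$$U(\hat c)=\liminf_nU(\bar c_n)\ge\lim_nh_n=h.$$
Thus $\hat c$ is a maximizer.

Now let $c\in\mathcal K(x)$ be strictly positive. For $0<\varepsilon\le1$, the quotient
$$\frac{U(\hat c+\varepsilon(c-\hat c))-U(\hat c)}{\varepsilon}$$
is integrable and has nonpositive integral. As $\varepsilon\downarrow0$, it increases to $U'(\hat c)(c-\hat c)$, which is $+\infty$ where $\hat c=0$. Monotone convergence yields $\hat c>0$ a.e. and $\int U'(\hat c)(c-\hat c)\,d\mu\le0$. Finally, $\hat c\,U'(\hat c)$ is integrable by (2.3). $\square$

## 4. Factorization and duality

In this section we prove that the static optimum is financed without short sales, and that its marginal utility is a multiple of some $H_\nu$.

### 4.1. Weak duality

**WEAK DUALITY THEOREM 4.1.** *For $x,y>0$, $c\in\mathcal K(x)$ and $\nu\in\mathcal N$,*
$$\int U(c)\,d\mu\le\tilde J(y,\nu)+xy.\tag{4.1}$$
*The two sides are equal exactly when*
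$$c=I(yH_\nu)\qquad\text{and}\qquad\int cH_\nu\,d\mu=x.\tag{4.2}$$

PROOF. Integrate (3.2) with $z=c$ and $\zeta=yH_\nu$, and use $\int cH_\nu\,d\mu\le x$. The left side of (4.1) is finite, so equality holds exactly when it holds in both steps. $\square$

### 4.2. Factorization

The next lemma does not involve the utilities. It uses the martingale representation theorem: every $\{\mathcal F(t)\}$-martingale has a continuous version of the form $B(0)+\int_0^\cdot Y^\top dw$, with $\int_0^T\|Y\|^2dt<\infty$ a.s. [Karatzas and Shreve (1991), Theorem 3.4.15 and Problem 3.4.16]. The point of the proof is that the dual control is chosen *after* the martingale has been represented.

**FACTORIZATION LEMMA 4.2.** *Let $f$ be a strictly positive plan with $\int f\,d\mu=x<\infty$. There exist $\nu\in\mathcal N$ and a pair $(C,\pi)\in A(x)$, with plan $c$, such that*
$$f=cH_\nu,\qquad\pi^\top\nu=0.$$

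PROOF. Write
$$B(t)\triangleq E\left[\int_0^Tf\,ds+f(T)\,\Big|\,\mathcal F(t)\right]=x+\int_0^tY^\top dw,\qquad\xi(t)\triangleq B(t)-\int_0^tf\,ds.\tag{4.3}$$
Then $\xi$ is a continuous nonnegative supermartingale with $\xi(T)=f(T)>0$. A nonnegative supermartingale cannot leave zero, so almost every path of $\xi$ is strictly positive on $[0,T]$. Hence $\eta\triangleq\theta+Y/\xi$ satisfies $\int_0^T\|\eta\|^2dt<\infty$ a.s.

For each $(t,\omega)$, define
$$\nu\triangleq\operatorname*{arg\,min}_{v\in\mathbb R^d_+}\ \tfrac12\|\eta+\sigma^{-1}v\|^2,\qquad p\triangleq(\sigma^\top)^{-1}(\eta+\sigma^{-1}\nu).$$
The function being minimized is strictly convex and coercive, and $p$ is its gradient at the minimizer. Therefore
$$p\ge0,\qquad p^\top\nu=0.$$
In particular, the decomposition $\eta=\sigma^\top p-\sigma^{-1}\nu$ is orthogonal, so
$$\|\sigma^\top p\|^2+\|\sigma^{-1}\nu\|^2=\|\eta\|^2.\tag{4.4}$$
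As a function of $(\eta,\sigma)$, the minimizer is unique and locally bounded, and hence continuous. Thus $\nu$ and $p$ are progressively measurable. By (4.4), their paths are square integrable, and so $\nu\in\mathcal N$.

Now set
$$X\triangleq\frac{\xi}{H_\nu},\qquad C\triangleq\frac f{H_\nu},\qquad\pi\triangleq Xp=X(\sigma^\top)^{-1}\left(\theta_\nu+\frac Y\xi\right).\tag{4.5}$$
These processes are nonnegative and $\pi^\top\nu=0$. Since $X$ and $1/H_\nu$ are continuous, $C$ and $\pi$ have the integrability required in Definition 2.1. From
$$d\xi=-f\,dt+Y^\top dw,\qquad dH_\nu^{-1}=H_\nu^{-1}\left[(r+\|\theta_\nu\|^2)\,dt+\theta_\nu^\top dw\right],$$
the product rule gives
$$
\begin{aligned}
dX&=(rX-C)\,dt+X(\theta_\nu+Y/\xi)^\top(\theta_\nu\,dt+dw)\\
&=(rX-C)\,dt+\pi^\top\sigma(\theta\,dt+dw)+\pi^\top\nu\,dt.
\end{aligned}
$$
The last term vanishes and $X(0)=x$, so $X$ solves (2.1) and $(C,\pi)\in A(x)$. Since $X(T)=f(T)/H_\nu(T)$, the plan of this pair is $f/H_\nu$. $\square$

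### 4.3. Strong duality

**STRONG DUALITY THEOREM 4.3.** *For every $x>0$, the primal problem has a unique optimal pair $(C,\pi)$. Let $c$ be its plan. There exist $y>0$ and $\nu\in\mathcal N$ such that (4.2) holds, $\pi^\top\nu=0$, and*
$$V(x)=\tilde J(y,\nu)+xy.\tag{4.6}$$
*The process $\nu$ is the unique minimizer of $\tilde J(y,\cdot)$ over $\mathcal N$. The optimal wealth and portfolio are given by (4.3) and (4.5) with $f=cH_\nu$.*

PROOF. Take $\hat c$ from Lemma 3.3, and put
$$y\triangleq\frac1x\int\hat c\,U'(\hat c)\,d\mu,\qquad f\triangleq\frac1y\,\hat c\,U'(\hat c).$$
Then $f>0$ and $\int f\,d\mu=x$. Lemma 4.2 provides $\nu\in\mathcal N$ and a pair $(C,\pi)\in A(x)$ whose plan $c$ satisfies $f=cH_\nu$. The plan $c$ is strictly positive, and it lies in $\mathcal K(x)$ by Lemma 3.2. From (3.3) and from $\hat c\in\mathcal K(x)$, respectively,
$$\int\frac c{\hat c}\,f\,d\mu=\frac1y\int c\,U'(\hat c)\,d\mu\le x,\qquad\qquad\int\frac{\hat c}c\,f\,d\mu=\int\hat cH_\nu\,d\mu\le x.$$
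Adding these, we obtain
$$\int\left(\frac c{\hat c}+\frac{\hat c}c-2\right)f\,d\mu\le0.$$
The expression in parentheses equals $(c-\hat c)^2/(c\hat c)$. Hence $c=\hat c$, and the identity $f=cH_\nu$ becomes $U'(c)=yH_\nu$. This proves (4.2).

Equality therefore holds in (4.1). By Lemma 3.2 and Theorem 4.1, the pair $(C,\pi)$ is optimal, $\nu$ minimizes $\tilde J(y,\cdot)$ over $\mathcal N$, and (4.6) holds.

It remains to prove uniqueness. Another minimizer $\nu'$ also gives equality in (4.1), so $H_{\nu'}=U'(c)/y=H_\nu$ a.e. These continuous processes are then indistinguishable, and comparison of their martingale parts gives $\nu'=\nu$.

Likewise, another optimal pair $(C',\pi')$ has plan $I(yH_\nu)=c$. Its supermartingale in Lemma 3.2 then has constant expectation and terminal value $B(T)$, so it equals $B$. The two pairs thus have the same wealth process, and (2.1) gives $\pi'=\pi$. $\square$

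## 5. Optimal dual processes with finite second moment

Theorem 4.3 starts from $x$ and produces a dual control in $\mathcal N$. To reach the statement of XS, we check that every $y>0$ arises in this way, and that their bound on risk aversion places the control in $\tilde A$.

Write $c_x$ and $y_x$ for the plan and the number in Theorem 4.3. Thus $xy_x=\int c_xU'(c_x)\,d\mu$.

**LEMMA 5.1.** *Every $y>0$ equals $y_x$ for some $x>0$.*

PROOF. By (4.1) and (4.6),
$$V(z)\le V(x)+y_x(z-x),\qquad x,z>0.\tag{5.1}$$
So $V$ is a finite infimum of affine functions, and is therefore concave and continuous on $(0,\infty)$.

By (2.3) and (3.4), $y_x\le V(x)/x\to0$ as $x\to\infty$. As $x\downarrow0$, the bound $E[H_0(T)c_x(T)]\le x$ shows that $c_x(T)\to0$ in probability. Then (3.1) and (4.2) give $\bar\beta y_x\ge EU_2'(c_x(T))\to\infty$.

Given $y$, we may thus choose $x_1<x_2$ with $y_{x_1}>y>y_{x_2}$. By (5.1), the function $V(z)-zy$ attains its maximum over $(0,\infty)$ at some $x\in[x_1,x_2]$. For $\lambda>0$, the process $\lambda c_x$ is the plan of a pair in $A(\lambda x)$. Consequently
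$$\lambda\mapsto\int U(\lambda c_x)\,d\mu-\lambda xy$$
is maximal at $\lambda=1$. For $\lambda\ge\frac12$, (2.3) gives $c_xU'(\lambda c_x)\le2U(c_x)$, so we may differentiate under the integral. The result is $xy_x-xy=0$. $\square$

By Lemma 5.1 and Theorem 4.3, for every $y>0$ the functional $\tilde J(y,\cdot)$ has a unique minimizer $\nu_y$ over $\mathcal N$, and $\tilde J(y,\nu_y)<\infty$. The next estimate is a localized form of the one behind the coercivity argument in XS, Lemma 5.4.

**LEMMA 5.2.** *If $\nu\in\mathcal N$ and $E\log^+(1/Z_\nu(T))<\infty$, then $\nu\in\tilde A$.*

PROOF. Let $\tau_n=T\wedge\inf\{t:\int_0^t\|\theta_\nu\|^2ds\ge n\}$. The function $\log^+(1/z)$ is convex and nonincreasing, and $Z_\nu$ is a supermartingale. Optional sampling and Jensen's inequality give
$$\frac12E\int_0^{\tau_n}\|\theta_\nu\|^2dt=E\log\frac1{Z_\nu(\tau_n)}\le E\log^+\frac1{Z_\nu(T)}.$$
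Let $n\to\infty$, and recall that $\nu=\sigma(\theta_\nu-\theta)$ with $\sigma$ and $\theta$ bounded. $\square$

We now introduce the condition
$$z\mapsto zU_2'(z)\quad\text{is nondecreasing on }(0,\infty).\tag{5.2}$$
For twice differentiable $U_2$, this is the bound $-zU_2''(z)/U_2'(z)\le1$, which XS impose on both utilities.

**DUAL EXISTENCE THEOREM 5.3.** *If (5.2) holds, then for every $y>0$ the process $\nu_y$ belongs to $\tilde A$. It is therefore the unique solution of the dual problem.*

PROOF. Put $a=U_2'(1)>0$ and $\nu=\nu_y$. By (5.2), $U_2'(z)\ge a/z$ for $z\ge1$, so $U_2(z)\ge a\log^+z$ for all $z>0$. Using (3.2) at time $T$, we find
$$a\log^+\frac1{Z_\nu(T)}\le U_2\left(\frac1{Z_\nu(T)}\right)\le\tilde U\big(T,yH_\nu(T)\big)+y\bar\beta.$$
The right side is integrable because $\tilde J(y,\nu)<\infty$. Apply Lemma 5.2. $\square$

We can now state the principal result of XS. Following them, put $g_y(\lambda)\triangleq\tilde J(\lambda y,\nu_y)$ for $\lambda>0$.

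**COROLLARY 5.4.** *In the model of Section 2, assume (5.2) and let $x>0$. The primal problem has a unique optimal pair $(C,\pi)$. The right derivative $g_y'(1+)$ exists for every $y>0$, and the equation*
$$xy+g_y'(1+)=0\tag{5.3}$$
*has exactly one solution $y>0$. For this $y$, let $\nu_y\in\tilde A$ be the solution of the dual problem. Then*
$$C(t)=I_1\big(t,y\beta(t)Z_{\nu_y}(t)\big),\qquad X(T)=I_2\big(y\beta(T)Z_{\nu_y}(T)\big).$$
*Define $B$, $Y$ and $\xi$ by*
$$B(t)=E\left[\int_0^T\beta Z_{\nu_y}C\,ds+\beta(T)Z_{\nu_y}(T)X(T)\,\Big|\,\mathcal F(t)\right]=x+\int_0^tY^\top dw,$$
$$\xi(t)=B(t)-\int_0^t\beta Z_{\nu_y}C\,ds.$$
*The optimal wealth and portfolio are*
$$X=\frac{\xi}{\beta Z_{\nu_y}},\qquad\pi=X(\sigma^\top)^{-1}\left[\theta+\sigma^{-1}\nu_y+\frac Y\xi\right],$$
*and $\pi^\top\nu_y=0$. Whenever $g_y$ is finite in a neighborhood of $1$, as XS assume in their condition (4.21), its derivative at $1$ is two-sided.*

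PROOF. Let $y>0$, and let $z>0$ be any number with $y=y_z$; one exists by Lemma 5.1. The convex function $\lambda\mapsto\tilde U(\lambda yH_{\nu_y})$ has derivative $-yH_{\nu_y}c_z$ at $\lambda=1$. Its difference quotients at $1$ are monotone in $\lambda$. They are integrable whenever $g_y(\lambda)<\infty$, and in particular for $\lambda>1$, where $0\le g_y(\lambda)\le g_y(1)$. Monotone convergence and (4.2) give
$$g_y'(1+)=-y\int c_zH_{\nu_y}\,d\mu=-yz.$$
If $g_y$ is finite near $1$, the same argument gives the same left derivative.

Thus (5.3) is equivalent to $z=x$, and its only solution is $y=y_x$. The remaining assertions are those of Theorems 4.3 and 5.3, with (4.2), (4.3) and (4.5) written out. $\square$

**REMARK 5.5.** XS also prove duality statements without the bound on risk aversion, assuming instead that a dual solution exists in $\tilde A$. To recover them, we show that $\tilde V(y)=\tilde J(y,\nu_y)$ even when (5.2) fails. We mix densities as in their Lemma 3.3. For $0<\delta<1$, put
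$$Z=(1-\delta)Z_{\nu_y}+\delta Z_0,\qquad\nu=(1-\delta)\frac{Z_{\nu_y}}Z\,\nu_y\in\mathcal N.$$
Then $dZ=-Z\theta_\nu^\top dw$, so $Z=Z_\nu$. Since $Z\ge\delta Z_0$, Lemma 5.2 gives $\nu\in\tilde A$. By convexity,
$$\tilde J(y,\nu_y)\le\tilde V(y)\le(1-\delta)\tilde J(y,\nu_y)+\delta\tilde J(y,0).$$
By (2.2), $\tilde U(\zeta)$ is at most a constant times $1+\zeta^{-\rho/(1-\rho)}$, so $\tilde J(y,0)<\infty$ by (3.1). Letting $\delta\downarrow0$ proves the claim.

Any dual solution in $\tilde A$ must therefore be $\nu_y$, and Theorem 4.3 applies to it. This gives their Strong Duality Theorem 4.8. Finally, (4.1), (4.6) and Lemma 5.1 give their conjugacy relations under the assumptions of Section 2 alone:
$$V(x)=\min_{y>0}\{\tilde V(y)+xy\},\quad x>0,\qquad\qquad\tilde V(y)=\max_{x>0}\{V(x)-xy\},\quad y>0.$$

## REFERENCES

- CUOCO, D. (1997). Optimal consumption and equilibrium prices with portfolio constraints and stochastic income. *J. Econom. Theory* **72** 33–73.
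- CVITANIĆ, J. and KARATZAS, I. (1992). Convex duality in constrained portfolio optimization. *Ann. Appl. Probab.* **2** 767–818.
- CVITANIĆ, J. and KARATZAS, I. (1993). Hedging contingent claims with constrained portfolios. *Ann. Appl. Probab.* **3** 652–681.
- FÖLLMER, H. and KRAMKOV, D. (1997). Optional decompositions under constraints. *Probab. Theory Related Fields* **109** 1–25.
- KARATZAS, I., LEHOCZKY, J., SHREVE, S. and XU, G.-L. (1991). Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optim.* **29** 702–730.
- KARATZAS, I. and SHREVE, S. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.
- KARATZAS, I. and SHREVE, S. (1998). *Methods of Mathematical Finance*. Springer, New York.
- KARATZAS, I. and ŽITKOVIĆ, G. (2003). Optimal consumption from investment and random endowment in incomplete semimartingale markets. *Ann. Probab.* **31** 1821–1858.
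- KARDARAS, C. (2010). Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.* **20** 1697–1728.
- KRAMKOV, D. and SCHACHERMAYER, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.
- KRAMKOV, D. and SCHACHERMAYER, W. (2003). Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **13** 1504–1516.
- KRAMKOV, D. and SÎRBU, M. (2006). On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **16** 1352–1384.
- LARSEN, K. and ŽITKOVIĆ, G. (2007). Stability of utility-maximization in incomplete markets. *Stochastic Process. Appl.* **117** 1642–1662.
- LARSEN, K. and ŽITKOVIĆ, G. (2013). On utility maximization under convex portfolio constraints. *Ann. Appl. Probab.* **23** 665–692.
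- LOZANOVSKIĬ, G. YA. (1969). On some Banach lattices. *Siberian Math. J.* **10** 419–431.
- XU, G.-L. and SHREVE, S. (1992). A duality method for optimal consumption and investment under short-selling prohibition. I. General market coefficients. *Ann. Appl. Probab.* **2** 87–112.
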